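# Uniformly Consistent Causal Discovery with Hidden Variables: An Exact Criterion for Discrete DAGs

Claude

*Autonomous unpublished manuscript*

We determine which families of directed acyclic graphs (DAGs) with hidden variables can be learned with uniform consistency. All variables have finite ranges and, as in Robins, Scheines, Spirtes and Wasserman (RSSW), distance is total variation on the joint law of the observed and hidden variables. A family can be learned in this sense if and only if its members share a combinatorial "hidden signature." The rate is then $n^{-1/2}$, and neither faithfulness nor a time order is needed. If the observed cell probabilities are bounded away from zero, root-$n$ confidence intervals follow for effects that each graph identifies and whose treatments have known parents. For tests in one direction only, we give a polynomial-time criterion under a common time order, parentless hidden variables and the same bound on the cells. Without these restrictions, it is undecidable whether such a test exists for all ranges.

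## 1. INTRODUCTION

Observational data can sometimes settle a causal question even though relevant variables were never measured. The procedures of Spirtes, Glymour and Scheines (SGS) (1993) do this in the large sample limit. RSSW (1999) explained what that guarantee leaves out. In two small examples with hidden confounding, pointwise consistent tests exist but uniformly consistent tests do not. They concluded that uniformity calls for randomization or for some assumption about the confounding. This leaves open which assumptions are enough. Must the time order be known? Must the rival graphs disagree about an independence among the measured variables? We show that neither is needed, and we identify what is.

The framework is that of RSSW. The variables $V=\mathcal O\cup\mathcal U$ have finite ranges, and only $\mathcal O$ is observed. Background knowledge is a family $\mathcal G$ of DAGs on $V$. A distribution is far from a graph if it is far, in total variation on $V$, from every distribution that the graph allows. We ask:

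(1) For which $\mathcal G$ can the data, uniformly, retain the true graph and discard every graph that is far from the truth?

(2) When can one given graph be tested uniformly against another?

Our main result answers (1). Call a set $S$ a *local set* of a DAG if one member of $S$ has all the others as parents. Learning is possible exactly when the graphs in $\mathcal G$ agree on the local sets that contain a hidden variable. There is no intermediate case. If they disagree, some discrepancy of size $1/4$ is invisible at every sample size. If they agree, hiding $\mathcal U$ loses none of the Kullback–Leibler separation between the graphs. Discrepancies of order $n^{-1/2}$ are then detected, with constants that do not depend on the ranges of the hidden variables.

The positive case reaches beyond independence testing. It includes $m!$ graphs, one for each order of $m$ confounded treatment–response pairs, none of which implies any independence among the observed variables. When the observed cells are bounded away from zero, the effects of the responses on one another have valid root-$n$ confidence intervals although the order is unknown.

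Question (2) behaves differently. We answer it when the graphs share a time order, the hidden variables have no parents under the null, and the observed cells are bounded away from zero. Without these restrictions, no algorithm decides whether a test exists for all finite ranges.

Earlier work has mainly recovered uniformity by restricting the distributions. Zhang and Spirtes (2003), Kalisch and Bühlmann (2007) and Spirtes and Zhang (2014) impose quantitative forms of faithfulness. Strieder and Drton (2023) and Zhao (2026) obtain valid intervals under an unknown graph, in restricted linear Gaussian models without hidden variables. Shpitser, Richardson, Robins and Evans (2012) search among hidden variable graphs using constraints other than independences. They assume an extended form of faithfulness and give no uniform guarantee. Bhadane, Mooij, Boeken and Zoeter (2026) give topological conditions for testability. Our Lemma 1 is a simple condition of that kind, and the task here is to decide it from the graphs. We know of no earlier graphical characterization of uniform consistency in the sense of RSSW. Borrowed tools are credited where they are used.

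Section 2 defines the signature and Section 3 defines the modes of consistency. Section 4 answers (1), Section 5 treats causal effects, and Section 6 takes up (2). Proofs are collected in Section 7. The symbol $\amalg$ denotes independence, and logarithms are natural.

## 2. GRAPHS WITH HIDDEN VARIABLES

Each variable in $V$ has a finite range with at least two values. For a DAG $G$ on $V$, let $\mathrm{pa}_G(v)$ be the set of parents of $v$ and let $\mathrm{fa}_G(v)=\mathrm{pa}_G(v)\cup\{v\}$. Hidden variables may have parents unless we say otherwise.

Let $\mathcal P(G)$ be the compact set of distributions on $V$ that factorize according to $G$. Let $\Omega_G$ consist of those that are faithful, meaning that they satisfy no conditional independence beyond those implied by $G$. Almost every choice of conditional probability tables is faithful (Meek 1995), so $\Omega_G$ is dense in $\mathcal P(G)$. We write $P_T$ for the marginal of $P$ on $T$, and $\mathcal P_{\mathcal O}(G)=\{P_{\mathcal O}:P\in\mathcal P(G)\}$.

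DEFINITION 1. The **local sets** of $G$ are
$$\mathcal S(G)=\{S\subseteq V:\ v\in S\subseteq \mathrm{fa}_G(v)\text{ for some }v\}.$$
The **hidden signature** of $G$ is the collection of local sets that meet $\mathcal U$.

The indicator of $\mathcal S(G)$ is the characteristic imset of Studený, Hemmecke and Lindner (2010). It is the Möbius transform of
$$c_G(T)=\#\{v:\mathrm{fa}_G(v)=T\}-\#\{v:\mathrm{pa}_G(v)=T\},$$
which is, up to normalization, the standard imset of Studený (2005). Two graphs have the same signature exactly when their coefficients agree on every $T$ that meets $\mathcal U$ (Lemma 2). Each graph has at most $2|V|$ nonzero coefficients, so signatures can be compared in polynomial time.

For a distribution $p$ on $\mathcal O$, let $h_p(T)$ be the entropy of its marginal on $T$. The **observed score** of $G$ is
$$s_G(p)=\sum_{T\subseteq\mathcal O}c_G(T)\,h_p(T).$$
This is the usual negative log likelihood score with the terms that involve hidden variables deleted.

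## 3. UNIFORM CONSISTENCY

We observe $n$ independent draws from $P_{\mathcal O}$, with empirical distribution $\hat p$. Let $d$ be total variation distance and let $d(P,G)=\inf_{Q\in\Omega_G}d(P,Q)$. By density this is also the distance from $P$ to $\mathcal P(G)$. Rejection regions $R_n$ depend only on the observed sample.

DEFINITION 2. $G$ is **uniformly testable against** $H$ if there are rejection regions such that

(i) $\sup_{P\in\Omega_G}P(R_n)\to0$, and

(ii) for every $\delta>0$, $\ \sup\{P(R_n^c):P\in\Omega_H,\ d(P,G)>\delta\}\to0$.

It is uniformly testable **under overlap** if there are regions for which, for every $\eta>0$, (i) and (ii) hold with both suprema restricted to $\min_oP_{\mathcal O}(o)\ge\eta$.

The first notion is that of RSSW, with power taken in the worst case as they intend. They set aside problems in which (ii) is vacuous. We count these as testable, taking $\sup\emptyset=0$.

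DEFINITION 3. A family $\mathcal G$ is **uniformly learnable** if there are data-dependent sets $\mathcal G_n\subseteq\mathcal G$ such that, for all $G,H\in\mathcal G$, the regions $\{G\notin\mathcal G_n\}$ satisfy (i) and (ii).

Since $\mathcal G$ is finite, this holds if and only if each member is uniformly testable against each other member. Given the pairwise tests, discard $G$ when any test of $G$ rejects.

LEMMA 1. *$G$ is uniformly testable against $H$ if and only if*
$$P\in\mathcal P(H)\ \text{ and }\ P_{\mathcal O}\in\mathcal P_{\mathcal O}(G)\quad\Longrightarrow\quad P\in\mathcal P(G).\tag{1}$$
*It is uniformly testable under overlap if and only if (1) holds whenever $P_{\mathcal O}$ is strictly positive.*

## 4. EXISTENCE OF UNIFORMLY CONSISTENT PROCEDURES

**4.1. The Criterion.** Write $\mathrm{KL}$ for Kullback–Leibler divergence.

THEOREM 1. *For two DAGs $G$ and $H$ on $V$, the following are equivalent.*

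*(a) Each is uniformly testable against the other.*

*(b) They have the same hidden signature.*

*(c) For every $P\in\mathcal P(G)$,*
$$\inf_{Q\in\mathcal P(H)}\mathrm{KL}(P_{\mathcal O}\|Q_{\mathcal O})=\inf_{Q\in\mathcal P(H)}\mathrm{KL}(P\|Q),\tag{2}$$
*and likewise with $G$ and $H$ exchanged.*

*When these hold, both sides of (2) equal $s_H(P_{\mathcal O})-s_G(P_{\mathcal O})$. When they fail, then, after exchanging $G$ and $H$ if necessary, some $P\in\mathcal P(G)$ has $P_{\mathcal O}\in\mathcal P_{\mathcal O}(H)$ and $d(P,H)\ge1/4$.*

*In particular, a family is uniformly learnable if and only if its members have a common hidden signature.*

The criterion does not involve the ranges of the variables. It holds, for instance, if the parents of the hidden variables and of their children are known, and all other variables are known to have only observed parents. The remaining arrows and their directions may be completely unknown.

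Remark: Necessity refers to the metric of RSSW (1999), which charges for errors about the hidden variables. A particular causal effect may be estimable even when signatures differ. The later version of their paper (RSSW 2003) measures separation by the size of an effect, and Section 5 gives a sufficient condition in those terms.

**4.2. Finite Samples.** Let $N$ be the number of cells in the table of $\mathcal O$. For $\alpha\in(0,1)$ put
$$t_n=\frac{2\{(N-1)\log2+\log(1/\alpha)\}}{n},\qquad 
\mathcal G_n=\Big\{G\in\mathcal G:\ s_G(\hat p)\le\min_{H\in\mathcal G}s_H(\hat p)+t_n\Big\}.$$
No hidden variable model has to be fitted to compute this set.

THEOREM 2. *Let $\mathcal G$ have a common hidden signature. For every $n$, every $G\in\mathcal G$ and every $P\in\mathcal P(G)$, with probability at least $1-\alpha$,*
$$G\in\mathcal G_n\qquad\text{and}\qquad d(P,H)\le2\sqrt{t_n}\ \text{ for all }H\in\mathcal G_n.$$
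*The order in $n$ cannot be improved, even if $\mathcal U$ is observed. If $\mathcal S(G)\not\subseteq\mathcal S(H)$, then every level $\alpha$ test of $H$ has power at most $\alpha+0.3$ at some $P\in\mathcal P(G)$ with $d(P,H)\ge1/(8\sqrt n)$.*

The theorem assumes neither faithfulness nor positivity.

**4.3. Treatments in an Unknown Order.** A patient receives treatments $X_1,\dots,X_m$ and shows responses $Y_1,\dots,Y_m$. The parents of $Y_i$ are $X_i$ and a parentless hidden variable $U$, whose finite range is arbitrary. Each treatment is chosen on the basis of observed variables only. Let $\mathcal F_m$ be the family of all DAGs of this form. Its members have a common signature, so Theorem 2 applies.

For each ordering $\pi$ of the pairs, let $G_\pi\in\mathcal F_m$ be the graph in which every treatment has all earlier treatments and responses as parents. For $m=2$, with $Y_1\leftarrow U\to Y_2$ in both graphs,
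$$G_{12}:\ X_1\to Y_1\to X_2\to Y_2,\ \ X_1\to X_2;\qquad\quad G_{21}:\ X_2\to Y_2\to X_1\to Y_1,\ \ X_2\to X_1.$$
Each is a version of the graph studied by Robins (1986) and Verma and Pearl (1990). In the first, $Y_1$ is a cause of $Y_2$. In the second, $Y_2$ is a cause of $Y_1$.

No $G_\pi$ has a d-separation among its observed variables. Two responses are always connected through $U$. The only other nonadjacent observed pairs are $(X_i,Y_j)$ with $i$ before $j$. If we do not condition on $X_j$, the path $X_i\to X_j\to Y_j$ is open. If we do, the path $X_i\to Y_i\leftarrow U\to Y_j$ is open. A procedure based on observed independences therefore cannot tell the $m!$ orders apart.

Theorem 2 nevertheless gives a valid confidence set for the order. Any other ordering $\sigma$ reverses some pair in which $i$ precedes $j$ under $\pi$. Then $Y_i$ and $X_j$ are adjacent in $G_\pi$ but not in $G_\sigma$, so $d(P,G_\sigma)>0$ for every $P$ faithful to $G_\pi$. For $m=2$ the score difference is
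$$s_{G_{21}}-s_{G_{12}}=I(Y_1;X_2\mid X_1)-I(Y_2;X_1\mid X_2),$$
where $I$ is conditional mutual information. It is nonnegative throughout $\mathcal P(G_{12})$ and nonpositive throughout $\mathcal P(G_{21})$. Its absolute value is exactly the divergence of the full distribution, $U$ included, from the model with the opposite order.

Table 1 sets this pair beside a pair from Case 1 of RSSW.

| Pair of graphs | Differ in an observed independence? | Same signature? | Uniform tests in both directions? |
|---|---|---|---|
| $X\leftarrow U\to Y$ with $X\to Y$, and $U\to Y$ alone | √ | × | × |
| $G_{12}$ and $G_{21}$ | × | √ | √ |

Table 1. A difference in observed independences is neither sufficient nor necessary for uniform consistency.

**4.4. Known Time Order.** RSSW work with subgraphs of one DAG, so their graphs share a time order, that is, a topological order of $V$. The criterion then takes a simple form.

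COROLLARY 1. *A family with a common time order is uniformly learnable if and only if, for each variable $v$, either $v$ has the same parents in every graph, or $\mathrm{fa}_G(v)\subseteq\mathcal O$ for every graph $G$ in the family.*

This complements the observation of RSSW that randomization restores uniform tests of association. With a known order, the only arrows that may be left in doubt point into variables that are, in effect, randomized given observed covariates.

## 5. INTERVALS AND ESTIMATES FOR CAUSAL EFFECTS

A *model* $(G,P)$ is a graph together with conditional probability tables whose product is $P$. Fix treatments $A\subseteq\mathcal O$, values $a$, and an event $E$ concerning $\mathcal O\setminus A$. Let $\theta(G,P)$ be the probability of $E$ when $A$ is set to $a$. It is computed by deleting the tables of $A$ from the product (Robins 1986; SGS). We assume:

(A1) Each member of $A$ has the same parents in all graphs of $\mathcal G$. These parents may be hidden.

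(A2) Each $G\in\mathcal G$ identifies $\theta$. That is, $\theta(G,P)=\theta_G(P_{\mathcal O})$ whenever $P_{\mathcal O}>0$, for a function $\theta_G$ that is continuously differentiable on strictly positive tables.

The formulas $\theta_G$ may differ from graph to graph. Those returned by the identification algorithm of Shpitser and Pearl (2006) are built from sums, products and ratios of cell probabilities, and so have the required smoothness.

Let $\|\cdot\|$ be the Euclidean norm. Define $I_n$ as the convex hull of
$$\{\theta(H,Q):\ H\in\mathcal G,\ \|Q_{\mathcal O}-\hat p\|\le(\alpha n)^{-1/2}\}.$$
Let $\hat\theta_n=\theta(H,Q)$ for a model with $H\in\mathcal G$ that minimizes $\|Q_{\mathcal O}-\hat p\|$.

THEOREM 3. *Let $\mathcal G$ have a common hidden signature and assume (A1) and (A2). For every $n$ and every model $(G,P)$ with $G\in\mathcal G$, the interval $I_n$ covers $\theta(G,P)$ with probability at least $1-\alpha$. If also $\min_oP_{\mathcal O}(o)\ge\eta>0$, then*
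$$\mathbb E\,\mathrm{length}(I_n)\le\frac{2C(1+\alpha^{-1/2})}{\sqrt n},\qquad \mathbb E\,|\hat\theta_n-\theta(G,P)|\le\frac{2C}{\sqrt n},$$
*where $C$ depends only on $\eta$ and the formulas $\theta_G$.*

The theorem applies to $\mathcal F_m$ with $A=\{Y_j\}$. For a given graph put $g(x,y)=\prod_iP(x_i\mid \mathrm{pa}(X_i))$ and $k(y\mid x)=P_{\mathcal O}(x,y)/g(x,y)$. When $Y_j$ is set to $y_j$, the other observed variables have law
$$g(x,y)\sum_{y_j'}k(y_j',y_{-j}\mid x),$$
so (A2) holds. Under $G_{12}$, the effect of $Y_1$ on $Y_2$ is given by a form of the front-door formula of Pearl (1995). Under $G_{21}$ there is no effect. One interval of root-$n$ length is valid in both cases, including at distributions where the data cannot decide between the two graphs.

## 6. TESTS IN ONE DIRECTION

A graph may be uniformly testable against another although the reverse test does not exist. In this section the null hypothesis is a single graph $G$. We do not characterize composite null hypotheses.

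**6.1. A Common Time Order.** Suppose that the hidden variables have no parents in $G$. Two observed variables are *linked* if they have a common hidden parent in $G$.

DEFINITION 4. $G$ **imitates** a set $S\subseteq\mathcal O$ if there is a nonempty $W\subseteq\mathcal O$, connected by links among its own members, such that every member of the symmetric difference $S\triangle W$ is a parent in $G$ of some member of $W$.

These sets are closely related to the sets that parameterize margins of discrete Bayesian networks (Evans 2018).

THEOREM 4. *Let $G$ and $H$ have a common time order, and let the hidden variables have no parents in $G$. Then $G$ is uniformly testable against $H$ under overlap, for every choice of finite ranges, if and only if every $S\in\mathcal S(H)\setminus\mathcal S(G)$ is contained in $\mathcal O$ and is not imitated by $G$. This condition can be checked in polynomial time.*

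For example, take $G=G_{12}$, and obtain $H$ from it by making $X_1$ the only parent of $Y_2$. The signatures differ. The only new local set is $\{X_1,Y_2\}$, which $G$ does not imitate, so a uniform test exists under overlap.

Overlap cannot be dropped here. Let $X_1,Y_1,U$ be independent fair bits, and put $X_2=X_1\oplus Y_1$ and $Y_2=X_1$. This distribution is in $\mathcal P(H)$ and not in $\mathcal P(G)$. But $G$ produces the same observed table with $Y_1=U$ and $Y_2=X_2\oplus U$, so (1) fails.

**6.2. The General Problem.** Theorem 4 has no extension to arbitrary pairs.

THEOREM 5. *No algorithm decides, given DAGs $G$ and $H$ with one hidden variable, whether $G$ is uniformly testable against $H$ for every choice of finite ranges.*

In this theorem the hidden variable may have parents, and neither a common order nor overlap is assumed. Thus the existence of both tests can be decided in polynomial time, while the existence of a specified one of them cannot be decided at all. The proof adapts a construction of Li (2024) for pairs of fully observed networks.

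## 7. PROOFS

We repeatedly use the bound $\mathbb E\|\hat p-P_{\mathcal O}\|^2\le1/n$.

**Proof of Lemma 1.** Assume (1). Reject when the Euclidean distance from $\hat p$ to $\mathcal P_{\mathcal O}(G)$ exceeds $n^{-1/4}$. Under the null this has probability at most $n^{-1/2}$. The set $\{P\in\mathcal P(H):d(P,G)\ge\delta\}$ is compact. By (1), the distance from $P_{\mathcal O}$ to $\mathcal P_{\mathcal O}(G)$ is positive on this set, and so is at least some $\gamma>0$. Once $\gamma>2n^{-1/4}$, the probability of accepting is at most $n^{-1/2}$ throughout the set.

The converse is the two-point argument of RSSW. Suppose that $P\in\mathcal P(H)\setminus\mathcal P(G)$ and $Q\in\mathcal P(G)$ have the same observed marginal. Choose $P_n\in\Omega_H$ and $Q_n\in\Omega_G$ within $n^{-2}$ of $P$ and $Q$. For samples of size $n$ we have $|P_n(R_n)-Q_n(R_n)|\le2/n$. Also $d(P_n,G)>d(P,G)/2>0$ for large $n$. Hence (i) and (ii) cannot both hold.

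Under overlap, intersect the compact set above with $\{\min P_{\mathcal O}\ge\eta\}$. In the converse, take $\eta=\frac12\min P_{\mathcal O}$. □

The next two lemmas supply the two halves of Theorem 1. For any distribution $R$ on $V$, let $R^G=\prod_vR(v\mid\mathrm{pa}_G(v))$, with undefined conditionals chosen arbitrarily. Minimizing over one table at a time gives the standard formula
$$D_G(R):=\min_{Q\in\mathcal P(G)}\mathrm{KL}(R\|Q)=\mathrm{KL}(R\|R^G)=\sum_{T\subseteq V}c_G(T)h_R(T)-h_R(V).\tag{3}$$

LEMMA 2. *$G$ and $H$ have the same signature if and only if $c_G(T)=c_H(T)$ for all $T$ that meet $\mathcal U$. In that case, for every distribution $R$ on $V$,*
$$D_H(R)-D_G(R)=s_H(R_{\mathcal O})-s_G(R_{\mathcal O}).\tag{4}$$

**Proof.** For nonempty $S$, the sum $\sum_{T\supseteq S}c_G(T)$ counts the vertices $v$ with $S\subseteq\mathrm{fa}_G(v)$ and $S\not\subseteq\mathrm{pa}_G(v)$. These are the vertices with $v\in S\subseteq\mathrm{fa}_G(v)$, and by acyclicity there is at most one. Hence
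$$\sum_{T\supseteq S}c_G(T)=\mathbf 1\{S\in\mathcal S(G)\}.$$
Every superset of a set that meets $\mathcal U$ also meets $\mathcal U$. So agreement of the coefficients implies agreement of the signatures, and the converse follows by downward induction on $|S|$. Subtracting two copies of (3) gives (4). □

Label two values of each variable $+1$ and $-1$, and give any other value the label $0$. Let $x_v$ be the label of $v$ and let $\chi_S=\prod_{v\in S}x_v$. For nonempty $S$ and $0\le\epsilon\le1$, let $P^{S,\epsilon}$ have mass function $2^{-|V|}(1+\epsilon\chi_S)$ on $\{-1,1\}^V$.

LEMMA 3. *If $S\in\mathcal S(G)\setminus\mathcal S(H)$, then $P^{S,\epsilon}\in\mathcal P(G)$ and $d(P^{S,\epsilon},H)\ge\epsilon/4$.*

**Proof.** Choose $z\in S$ with $S\subseteq\mathrm{fa}_G(z)$. Let all other variables be independent fair signs, and give $x_z$ conditional mean $\epsilon\chi_{S\setminus z}$. This generates $P^{S,\epsilon}$ from $G$.

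Now let $v$ be the last member of $S$ in a topological order of $H$. Since $S\notin\mathcal S(H)$, some $w\in S\setminus v$ is not a parent of $v$ in $H$. For $Q\in\mathcal P(H)$, let $\mu$ be the mean of $x_v$ under the table of $v$. It is a function of $\mathrm{pa}_H(v)$. Put
$$\phi=\chi_{S\setminus v}\,(x_v-\mu).$$
Conditioning on the predecessors of $v$ gives $\mathbb E_Q\phi=0$. Under $P^{S,\epsilon}$ these predecessors are independent fair signs. As $\mu$ does not involve $w$, the term $\chi_{S\setminus v}\mu$ has mean zero, so $\phi$ has mean $\epsilon$. Since $|\phi|\le2$, we obtain $\epsilon\le4\,d(P^{S,\epsilon},Q)$. □

**Proof of Theorem 1.**

*(b) implies (c).* Let $P\in\mathcal P(G)$. Since $D_G(P)=0$, equation (4) gives $D_H(P)=s_H(P_{\mathcal O})-s_G(P_{\mathcal O})$. Take any $Q\in\mathcal P(H)$ with $\mathrm{KL}(P_{\mathcal O}\|Q_{\mathcal O})<\infty$, and define
$$R(o,u)=P_{\mathcal O}(o)\,Q(u\mid o).$$
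Then $R_{\mathcal O}=P_{\mathcal O}$. Applying (4) to both $P$ and $R$,
$$D_H(P)=D_H(R)-D_G(R)\le D_H(R)\le\mathrm{KL}(R\|Q)=\mathrm{KL}(P_{\mathcal O}\|Q_{\mathcal O}).\tag{5}$$
So the right side of (2) is at most the left side. The opposite inequality holds because marginalizing cannot increase divergence. The argument is symmetric in $G$ and $H$.

*(c) implies (a).* If $P\in\mathcal P(G)$ and $P_{\mathcal O}\in\mathcal P_{\mathcal O}(H)$, then (2) gives $D_H(P)=0$, so $P\in\mathcal P(H)$. The same holds with the graphs exchanged. Apply Lemma 1.

*(a) implies (b).* Suppose that the signatures differ. After a possible exchange, some $S\in\mathcal S(G)\setminus\mathcal S(H)$ meets $\mathcal U$. By Lemma 3, $P=P^{S,1}$ lies in $\mathcal P(G)$ and $d(P,H)\ge1/4$. Summing over a hidden member of $S$ removes $\chi_S$. Hence $P$ has the same observed marginal as $P^{S,0}$, which is Markov to every DAG. By Lemma 1, $H$ is not uniformly testable against $G$. This also proves the assertion about distance $1/4$.

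The statement about families follows from the comment after Definition 3. □

**Proof of Theorem 2.** Agrawal (2020) proved that, for $n$ draws from any distribution $p$ on $N$ cells,
$$\mathbb E\exp\{\lambda\,\mathrm{KL}(\hat p\|p)\}\le(1-\lambda/n)^{-(N-1)},\qquad0\le\lambda<n.$$
Take $\lambda=n/2$. By Markov's inequality, the event $\mathrm{KL}(\hat p\|P_{\mathcal O})\le t_n$ has probability at least $1-\alpha$.

On this event define $R(o,u)=\hat p(o)P(u\mid o)$. Then $D_G(R)\le\mathrm{KL}(R\|P)\le t_n$. By (4), for every $H\in\mathcal G$,
$$s_G(\hat p)-s_H(\hat p)=D_G(R)-D_H(R)\le t_n,$$
so $G\in\mathcal G_n$. If $H\in\mathcal G_n$, then
$$D_H(R)=D_G(R)+s_H(\hat p)-s_G(\hat p)\le2t_n.$$
Pinsker's inequality now gives
$$d(P,H)\le d(P,R)+d(R,R^H)\le\sqrt{t_n/2}+\sqrt{t_n}\le2\sqrt{t_n}.$$

For the lower bound take $S\in\mathcal S(G)\setminus\mathcal S(H)$, $\epsilon=1/(2\sqrt n)$ and $P=P^{S,\epsilon}$. Lemma 3 gives $P\in\mathcal P(G)$ and the stated distance. By density and continuity, a level $\alpha$ test of $H$ rejects with probability at most $\alpha$ under $P^{S,0}$. The chi-squared divergence of the $n$-fold product of $P$ from that of $P^{S,0}$ is $(1+\epsilon^2)^n-1\le e^{1/4}-1$. Their total variation distance is therefore at most $\frac12(e^{1/4}-1)^{1/2}<0.3$. □

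**Proof of Corollary 1.** Under a common order, a set with last member $v$ is local in $G$ exactly when it is contained in $\mathrm{fa}_G(v)$. The stated condition therefore implies equal signatures. Conversely, suppose that the signatures agree and that $\mathrm{fa}_G(v)$ meets $\mathcal U$. This set is then local in every $H$ in the family, so $\mathrm{fa}_G(v)\subseteq\mathrm{fa}_H(v)$. Hence $\mathrm{fa}_H(v)$ also meets $\mathcal U$, and the reverse inclusion follows in the same way. □

**Proof of Theorem 3.** We first show that, for any two models with graphs in $\mathcal G$ and with $\min P_{\mathcal O}\ge\eta$,
$$|\theta(G,P)-\theta(H,Q)|\le C\,\|P_{\mathcal O}-Q_{\mathcal O}\|.\tag{6}$$
Both sides are continuous in the tables. At the cost of halving $\eta$, we may therefore assume that the tables of $P$ are strictly positive. Write $r=\|P_{\mathcal O}-Q_{\mathcal O}\|$. Since $0\le\theta\le1$, we may also assume that $r\le\eta^{3/2}/4$. Then $Q_{\mathcal O}\ge\eta/2$.

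Let $P'=P^H$, with tables $P(v\mid\mathrm{pa}_H(v))$. By Pinsker's inequality, (5), and the chi-squared upper bound on divergence,
$$\|P'_{\mathcal O}-P_{\mathcal O}\|_1\le\sqrt{2D_H(P)}\le\sqrt{2\,\mathrm{KL}(P_{\mathcal O}\|Q_{\mathcal O})}\le2\eta^{-1/2}r.$$
In particular $P'_{\mathcal O}\ge\eta/2$. The finitely many formulas in (A2) have a common Lipschitz constant $L$ on the compact convex set of probability tables with entries at least $\eta/2$. Therefore
$$|\theta(H,P')-\theta(H,Q)|\le L(1+2\eta^{-1/2})\,r.\tag{7}$$

By Lemma 2, the ratio
$$\rho=P'/P=\prod_TP_T^{\,c_H(T)-c_G(T)}$$
is a function of the observed variables alone. Hence $P'_{\mathcal O}=\rho P_{\mathcal O}$ and $\max|\rho-1|\le2\eta^{-3/2}r$. By (A1), the members of $A$ have the same tables in $(G,P)$ and in $(H,P')$. After these tables are deleted and $A$ is set to $a$, the two products still have ratio $\rho$. Thus
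$$|\theta(G,P)-\theta(H,P')|\le2\eta^{-3/2}r.\tag{8}$$
Adding (7) and (8) proves (6).

With probability at least $1-\alpha$ we have $\|\hat p-P_{\mathcal O}\|\le(\alpha n)^{-1/2}$, which gives coverage. By (6), every point of $I_n$ is within $C\{(\alpha n)^{-1/2}+\|\hat p-P_{\mathcal O}\|\}$ of $\theta(G,P)$. The model that defines $\hat\theta_n$ satisfies $\|Q_{\mathcal O}-P_{\mathcal O}\|\le2\|\hat p-P_{\mathcal O}\|$. Taking expectations gives both bounds. □

**Proof of Theorem 4.** We verify the overlap form of (1).

*Necessity.* Take the observed variables to be binary and let $S\in\mathcal S(H)\setminus\mathcal S(G)$. By Lemma 3, $P=P^{S,1/2}$ lies in $\mathcal P(H)\setminus\mathcal P(G)$. Its observed marginal is positive. If $S$ meets $\mathcal U$, that marginal is uniform, and (1) fails.

Suppose instead that $S\subseteq\mathcal O$ is imitated, with witness $W$. We generate $P_{\mathcal O}$ from $G$ by a parity construction of the kind used by Evans (2021). Code signs as bits and add modulo 2.

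Choose a spanning tree of links on $W$. For each tree edge, store an independent fair bit in a common hidden parent of its endpoints, taking the hidden ranges large enough. For $w\in W$, let $e_w$ be the sum of the bits on the tree edges at $w$. The vector $(e_w)_{w\in W}$ is uniform on the vectors of even parity. Add to one coordinate an independent bit that equals 1 with probability $1/4$. For $w\in\mathcal O\setminus W$, let $e_w$ be an independent fair bit. Then $e$ has mass function
$$2^{-|\mathcal O|}\Big\{1+\tfrac12(-1)^{\sum_{w\in W}e_w}\Big\}.$$
For each $z\in S\triangle W$ choose a child $\kappa(z)\in W$. Define the observed bits by
$$b_w=e_w+\sum_{z:\,\kappa(z)=w}b_z.$$
These equations follow the arrows of $G$, and the map $e\mapsto b$ is triangular, hence bijective. Moreover
$$\sum_{w\in W}e_w=\sum_{w\in W}b_w+\sum_{z\in S\triangle W}b_z=\sum_{z\in S}b_z.$$
So $b$ has law $P_{\mathcal O}$, and (1) fails.

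*Sufficiency.* Assume the stated condition. Let $P\in\mathcal P(H)$ and $Q\in\mathcal P(G)$ satisfy $P_{\mathcal O}=Q_{\mathcal O}>0$. It suffices to show that the table of each $v$ under $P$ involves only $\mathrm{fa}_G(v)$. This is clear if $\mathrm{fa}_H(v)\subseteq\mathrm{fa}_G(v)$.

Otherwise $\mathrm{fa}_H(v)\in\mathcal S(H)\setminus\mathcal S(G)$, so $\mathrm{fa}_H(v)\subseteq\mathcal O$. The table $f=P(v\mid\mathrm{pa}_H(v))$ is then also the conditional law of $v$ given its observed predecessors. Let $S\subseteq\mathrm{fa}_H(v)$ consist of $v$ and the variables on which $f$ actually depends. We show that $G$ imitates $S$.

For $W\subseteq\mathcal O$ consider the factor of Tian and Pearl (2002),
$$q_W=\sum_uQ_{\mathcal U}(u)\prod_{w\in W}Q(w\mid\mathrm{pa}_G(w)).$$
It depends only on $W$ and the observed parents of $W$, and $q_W\ge q_{\mathcal O}=Q_{\mathcal O}>0$. If $W$ consists of $v$ and its observed predecessors, then $q_W$ and $q_{W\setminus v}$ are marginals of $Q_{\mathcal O}$, so
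$$q_W=f\,q_{W\setminus v}.\tag{9}$$
Among the subsets of this set that contain $v$ and satisfy (9), choose a minimal $W$. It has three properties.

1. $W$ is connected by links. Otherwise, as the hidden variables are independent under $Q$, both sides of (9) contain the positive factor belonging to the part of $W$ not connected to $v$. Cancelling it contradicts minimality.
2. Every member of $S\setminus W$ has a child in $W$, because $f=q_W/q_{W\setminus v}$.
3. Every $w\in W\setminus S$ has a child in $W$. Otherwise, since $f$ does not involve $w$, summing (9) over the values of $w$ gives (9) for $W\setminus w$.

Thus $G$ imitates $S$. Since $S\in\mathcal S(H)$, the assumed condition forces $S\in\mathcal S(G)$. The last member of $S$ is $v$, so $S\subseteq\mathrm{fa}_G(v)$, as required.

*Computation.* For each $v$ with $\mathrm{fa}_H(v)\not\subseteq\mathrm{fa}_G(v)$, first check that $\mathrm{fa}_H(v)\subseteq\mathcal O$. It remains to check that every imitated set $S^*$ with $v\in S^*\subseteq\mathrm{fa}_H(v)$ lies in $\mathrm{fa}_G(v)$. If $W^*$ is a witness for $S^*$, its last member has no child in $W^*$ and so belongs to $S^*$. Hence no member of $W^*$ comes after $v$. Then $v$ has no child in $W^*$, so $v\in W^*$.

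Start with $S=\mathrm{fa}_H(v)$, and let $W$ consist of $v$ and its observed predecessors. Repeat two steps until nothing changes. First, replace $W$ by the link component of $v$ in $W$. Second, delete from $S$ and $W$ the members of $S\triangle W$ that have no child in $W$. Each step preserves $S^*\subseteq S$ and $W^*\subseteq W$, and $v$ stays in both sets. At termination $W$ is a witness for $S$. So after $O(|V|)$ rounds, $S$ is the largest imitated set in question, and we check whether $S\subseteq\mathrm{fa}_G(v)$. □

**Proof of Theorem 5.** Li (2024, Theorem 10) proved that the following problem is undecidable. We are given disjoint sets $C_1,C_2\subseteq\{1,\dots,m\}$, sets $A_j\subseteq\{1,\dots,m\}$ and indices $b_j\notin A_j$ for $1\le j\le k$, and distinct indices $a,b$. Suppose that finite-valued random variables $\xi_1,\dots,\xi_m$ satisfy these hypotheses:

- the variables indexed by $C_1$ are mutually independent, and so are those indexed by $C_2$;
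- for each $j$, the variable $\xi_{b_j}$ is a function of $\xi_{A_j}$.

The problem is to decide whether $\xi_b$ must then be a function of $\xi_a$. The idea of imposing these functional dependences on sufficient statistics, used below, is also Li's.

Take observed variables $Y_1,\dots,Y_m$, $Z_1,\dots,Z_m$, $X_1,\dots,X_k$ and one hidden variable $U$. Write $Y=(Y_1,\dots,Y_m)$.

In $H$, order the $Y_i$ with those indexed by $C_1$ first. Join every pair from earlier to later, except pairs within $C_1$. For each $i$, add a directed chain from $Y_i$ to $Z_i$ whose interior vertices are the $X_j$ with $b_j=i$. Give $U$ the parents $Y_a$ and $Z_b$.

In $G$, join the $Y_i$ in the same way using $C_2$, and put
$$\mathrm{pa}(U)=\{Y_a\},\quad\mathrm{pa}(Z_b)=\{Y_a,Y_b,U\},\quad\mathrm{pa}(Z_i)=\{Y_i\}\ \ (i\ne b),\quad\mathrm{pa}(X_j)=\{Z_l:l\in A_j\}.$$
We show that (1) holds for all ranges if and only if Li's implication holds.

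*Case 1: the implication fails.* Take a counterexample $\xi$, and set $Y_i=Z_i=\xi_i$, $X_j=\xi_{b_j}$ and $U=\xi_b$. This distribution belongs to $\mathcal P(H)$. Its observed marginal is generated by $G$ with $U$ ignored. But $G$ implies $U\amalg Y_b\mid Y_a$, which fails because $\xi_b$ is not a function of $\xi_a$. So (1) fails.

*Case 2: the implication holds.* Let $P\in\mathcal P(H)$ with $P_{\mathcal O}\in\mathcal P_{\mathcal O}(G)$. Summing out $U$ shows that $P_{\mathcal O}$ is Markov to both graphs with $U$ deleted. Let $\xi_i$ be the conditional law $P(Z_i\in\cdot\mid Y_i)$, regarded as a finite-valued function of $Y_i$. The two independence hypotheses hold for the $Y_i$, and hence for the $\xi_i$.

Fix $j$ and let $i=b_j$. The graph $H$ gives $Z_i\amalg Y\mid X_j$. It also shows that, given $Y$, the $Z_l$ are independent with laws $\xi_l$. The graph $G$ gives $Z_i\amalg X_j\mid Y$, since $i\notin A_j$. Almost surely, therefore,
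$$P(Z_i\in\cdot\mid X_j)=P(Z_i\in\cdot\mid X_j,Y)=P(Z_i\in\cdot\mid Y)=\xi_i.$$
So $\xi_i$ is a function of $X_j$ as well as of $Y$. Next, $G$ gives $X_j\amalg Y\mid Z_{A_j}$, whence
$$P(x_j\mid Y)=\sum_{z_{A_j}}P(x_j\mid z_{A_j})\prod_{l\in A_j}\xi_l(z_l).$$
This depends on $Y$ only through $\xi_{A_j}$, so $X_j\amalg Y\mid\xi_{A_j}$. Thus $\xi_i$ is conditionally independent of itself given $\xi_{A_j}$, which means that it is a function of $\xi_{A_j}$.

All the hypotheses hold, so $\xi_b$ is a function of $\xi_a$ and hence of $Y_a$. Consequently $P(z_b\mid y_a,y_b)=P(z_b\mid y_a)$ almost surely, and
$$P=P_{\mathcal O}\cdot P(u\mid y_a,z_b)=\Big\{\prod_{v\in\mathcal O\setminus Z_b}P(v\mid\mathrm{pa}_G(v))\Big\}\,P(z_b\mid y_a)\,P(u\mid y_a,z_b).$$
The last two factors can be rewritten as $P(u\mid y_a)P(z_b\mid y_a,u)$. Hence $P\in\mathcal P(G)$, and (1) holds.

By Lemma 1, an algorithm for the problem in Theorem 5 would decide Li's problem. □
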